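# Free Exploration in Private: How Many Agents Must Like an Arm in Cooperative Multi-agent Bandits?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cooperative bandits with heterogeneous rewards, an arm that is optimal for one agent can be explored for everybody at bounded regret. The other agents then stop exploring it, and so learn that somebody likes it. We ask how many agents must like an arm for it to remain free when preferences are $(\varepsilon,\delta)$-jointly differentially private. We consider anytime algorithms with per-arm, gap-dependent guarantees. Without privacy, one agent suffices. With $\delta=0$, even half of the population does not. For $K$ arms and polynomially small $\delta$, the answer in every large enough population is $(K/\varepsilon^2)^{3/4+o(1)}$. This is polynomially more than the $\sqrt K/\varepsilon$ that private counting would suggest. As a by-product, we reduce the known delay for the jointly private mirror problem from $O(\varepsilon^{-2}\log^2\frac1\delta)$ to $O(\varepsilon^{-3/2}\log^2\frac1\delta)$.

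## 1 INTRODUCTION

Wang et al. [2023] introduced the MA2B-HR model, in which a reward mean is an unknown arm-specific part plus an agent-specific part known privately to the agent. Call an agent a *fan* of an arm if the arm is optimal for it. Their central finding is *free exploration*: an arm with a single fan contributes no $\log T$ term to the regret.

Free exploration discloses the preferences that make it possible. If all agents but one dislike an arm and are never asked to explore it, they can conclude that the remaining agent is a fan. Routing all messages through a trusted coordinator does not help, because the evidence is in their own pulls. This raises a question:

> How many fans make an arm free if each agent's preferences must stay hidden from all the others?

We call this number the *quorum* and determine its exponent (Table 1).

Table 1: The smallest quorum in a large population of $M$ agents.

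| Privacy requirement | Smallest quorum |
|---|---|
| None | $1$ |
| $(\varepsilon,0)$ | more than $M/2$ |
| $(\varepsilon,\delta)$ with $\delta=(\varepsilon/K)^c$, for fixed $c\ge2$ | $(K/\varepsilon^2)^{3/4+o(1)}$ |

Our algorithm assigns the long-run exploration of an arm to some of the last agents to lose interest in it. They are selected by a drifting random walk observed in noise. For the lower bound, we show that every private algorithm implicitly makes such a selection. The selection is a random binary sequence that falls from one to zero, yet whose law barely changes when an entry is deleted. We prove that such a sequence must be long.

## 2 MODEL AND NOTATIONS

There are $M$ agents and $K\ge2$ arms. In every round each agent pulls one arm. When agent $i$ pulls arm $k$, it receives an independent Gaussian reward with variance one and mean

$$\omega^{(i)}(k)=\mu(k)+\nu^{(i)}(k),\qquad \mu(k),\ \nu^{(i)}(k)\in[0,1].$$

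Nobody knows $\mu$, and agent $i$ knows its preferences $\nu^{(i)}$. Agents exchange messages with a trusted coordinator. Algorithms are *anytime*, meaning that they are not told the horizon $T$.

Write $\Delta^{(i)}(k)=\max_{k'}\omega^{(i)}(k')-\omega^{(i)}(k)$. Let $N_T^{(i)}(k)$ count agent $i$'s pulls of arm $k$ in the first $T$ rounds. The regret is $\mathrm R_T=\sum_{i,k}\Delta^{(i)}(k)N^{(i)}_T(k)$. Let $m(k)$ be the number of fans of arm $k$, and let $\Delta_{(1)}(k)\le\dots\le\Delta_{(M)}(k)$ be the sorted gaps of that arm.

Two laws $P,Q$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. Throughout, $0<\varepsilon\le1$ and $0\le\delta<1$.

**Definition 2.1 (Privacy).** An algorithm is *$(\varepsilon,\delta)$-private* if the following holds for every agent $i$ and any two instances that differ only in $\nu^{(i)}$. The two laws of the other agents' joint view (their pulls, rewards and received messages over all rounds) are $(\varepsilon,\delta)$-close.

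This is joint differential privacy [Kearns et al., 2014], with $\nu^{(i)}$ as agent $i$'s record.

**Definition 2.2 (Quorum).** An algorithm *has quorum $m$* if there is a nonincreasing $F:(0,2]\to[1,\infty)$ such that, on every instance and for all $T\ge1$,

$$\mathbb E\big[N_T^{(i)}(k)\big]\le F\big(\Delta^{(i)}(k)\big)\big(1+\mathbb 1\{m(k)<m\}\ln T\big)\qquad\text{whenever }\Delta^{(i)}(k)>0.\tag{1}$$

The function $F$ may depend arbitrarily on $M,K,\varepsilon,\delta$.

So every agent has a guarantee of the form that UCB gives, and the logarithm disappears for arms with at least $m$ fans.

For a sequence $x$, let $d_ax$ be the sequence with its $a$-th entry deleted. The letter $C$ denotes absolute constants, and subscripts on constants show their dependence.

## 3 THE KEEPERS ALGORITHM

For $\delta>0$, set

$$L=\ln\frac{24K}{\delta},\quad h=\Big\lceil\frac{16(\sqrt{KL}+L)}{\varepsilon}\Big\rceil,\quad B=\big\lceil6\sqrt L\,h^{3/2}\big\rceil,\quad n_{s,\ell}=\Big\lceil2\cdot4^s\Big(3\ell+\ln\frac{16MK}{\delta}\Big)\Big\rceil.$$

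**Labels.** With independent standard Gaussians $\zeta_q,\xi_r$, let

$$Y_r=\sum_{q=1}^r\Big(h^{-3/2}+\frac{\zeta_q}{h}\Big)+\xi_r.\tag{2}$$

The *label sequence* $x$ has $x_1=1$, then $x_r=\mathbb 1\{Y_r\le3\sqrt L\}$ for $2\le r\le B$, and $x_r=0$ for $r>B$.

**Algorithm 1 (Keepers).** At the start of a *run*, every agent marks all arms active, and the coordinator draws an independent label sequence $x^k$ for each arm $k$. Phase $\ell=1,2,\dots$ lasts $Kn_{\ell,\ell}$ rounds and has five steps.

1. *Test.* Each agent brings its number of test pulls of every active arm up to $n_{\ell,\ell}$. For an arm that it dropped in phase $s$ and *keeps*, it brings this number up to $n_{s,\ell}$. It spends the remaining rounds on its first active arm and ignores those rewards.
2. *Report.* For each active or kept arm $k$, agent $i$ sends the coordinator a closed interval centered at its test mean minus $\nu^{(i)}(k)$. The radius is $2^{-\ell}$ for an active arm, and $2^{-s}$ for a kept arm dropped in phase $s$.
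3. *Audit.* If two intervals reported for the same arm during this run are disjoint, all data are discarded and a new run starts.
4. *Drop.* Each agent drops every active arm whose test mean is more than $6\cdot2^{-\ell}$ below the largest test mean among its active arms.
5. *Appoint.* The coordinator processes the drops of arm $k$ in increasing order of agent index. Suppose $r$ agents, including $i$, still have $k$ active when $i$'s drop is processed. Then $i$ is told to keep $k$ if and only if $x^k_r=1$.

Agents never receive each other's estimates. The samples of fans and keepers serve only to check that nobody has dropped an arm by mistake.

## 4 THEORETICAL RESULTS

**Theorem 4.1 (Quorum Lower Bound).** *Suppose an $(\varepsilon,\delta)$-private algorithm has quorum $m\le M/2$. The following hold even if the coordinator sees all preferences and rewards.*

*(a) $\delta>0$ and $m\ge\varepsilon^{-1}\ln(1+\varepsilon/\delta)$.*

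*(b) If $\delta\le\varepsilon^2/K$, then for every $\gamma>0$ there is $c_\gamma>0$, depending only on $\gamma$, such that*

$$m\ge c_\gamma\,(K/\varepsilon^2)^{3/4-\gamma}.$$

**Theorem 4.2 (Quorum and Regret Upper Bound).** *Keepers is $(\varepsilon,\delta)$-private and has quorum*

$$B=O\big((K^{3/4}L^{5/4}+L^2)\,\varepsilon^{-3/2}\big).$$

*On every instance and for every $T$,*

$$\mathbb E[\mathrm R_T]\le C\sum_k\ \sum_{m(k)<r\le\min(B,M)}\frac{\ln T}{\Delta_{(r)}(k)}\;+\;C\sum_{i,k:\,\Delta^{(i)}(k)>0}\frac{K}{\Delta^{(i)}(k)}\ln\frac{4MK}{\delta\,\Delta^{(i)}(k)}.\tag{3}$$

**Remark 4.3 (Tightness).** For $\delta=(\varepsilon/K)^c$ with fixed $c\ge2$, and $M\ge2B$, the smallest quorum is $(K/\varepsilon^2)^{3/4+o(1)}$ as $K/\varepsilon^2\to\infty$. We do not determine the subpolynomial factor or the exact dependence on $\log(1/\delta)$.

**Remark 4.4 (Cost of privacy).** If every arm has $B$ fans, the regret is bounded. Any other arm contributes at most $B$ logarithmic terms, however large $M$ is. The regret analysis uses only that $x_1=1$ and $x_r=0$ for $r>B$. The non-private labels $(1,0,0,\dots)$ therefore give quorum one, and recover the order of the logarithmic term in Wang et al. [2023].

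## A RELATED WORKS

The closest bandit work is Wang et al. [2023], which extends the heterogeneous arm sets of Yang et al. [2022] and identifies free exploration. Their algorithm gives no formal privacy guarantee. Hao et al. [2020] obtain bounded regret from diverse contexts in linear bandits. Kang and Kumar [2023] let users opt out of tracking, but do not bound what is disclosed about those who opt in. Steps 1 and 4 of our algorithm build on successive elimination [Even-Dar et al., 2006], and Wang et al. [2020] delegate exploration to a designated agent.

Shariff and Sheffet [2018] study jointly private contextual bandits in which the protected record is one round's data. A recent preprint [arXiv:2612.44592] studies minimax regret under joint privacy, and Huang et al. [2023] study user-level privacy in federated bandits. Our question is different: it concerns when a preference that acts in every round can stay hidden while regret stays bounded.

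The closest technical work is Cohen et al. [2024]. They show that privately announcing when a count crosses a threshold requires an error that grows with $T$. They avoid this growth in their jointly private *mirror problem*, where each arriving user is told whether enough users came before it. Step 5 uses the same idea. Their delay is $O(\varepsilon^{-2}\log^2\frac1\delta)$. Answering the $r$-th user with $1-x_r$, Lemma C.7 with $K=1$ gives delay $O(\varepsilon^{-3/2}\log^2\frac1\delta)$ on fixed input streams. Any required waiting period can be added by prefixing ones to $x$. Since $(\varepsilon,\delta)$-close laws have squared Hellinger distance $O(\varepsilon^2+\delta)$, Lemma C.5 shows that the exponent $3/2$ is optimal for such label rules when $\delta\le\varepsilon^2$.

For comparison, releasing $K$ counts needs error about $\sqrt K/\varepsilon$ [Bun et al., 2014]. Our use of Ramsey's theorem to make a private algorithm order-invariant follows Alon et al. [2019] and Cohen et al. [2024]. Information bounds like Lemma C.3 go back to McGregor et al. [2010], and the moment method in Lemma C.7 is that of Abadi et al. [2016]. Lemma C.6 is a quantitative, finite relative of Ryll-Nardzewski's theorem that invariance under deletions implies exchangeability; see Kallenberg [2005].

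## B ADDITIONAL DISCUSSION ON MODEL

### B.1 SCOPE OF THE DEFINITIONS

The lower bound uses two features of (1): the algorithm is anytime, and $F$ depends on a single gap. The hard instances have gaps on many widely separated scales. We make no claim about algorithms that know the horizon or a minimum gap. Nor do we treat guarantees whose constants depend on all the gaps of the instance, as the additive constant of Wang et al. [2023] does.

The probabilities in Definition 2.1 include the reward noise. Keepers charges the event of a restart to $\delta$. Its privacy therefore relies on the reward model and on agents following the protocol.

### B.2 WHERE THE EXPONENT COMES FROM

This subsection gives intuition only. A natural rule lets the last $G$ agents keep an arm, with $G$ random. If agent $i$ is the $a$-th last, the others see $G-\mathbb 1\{G>a\}$ keepers among themselves. The value $a$ thus becomes about twice as likely, however smooth the law of $G$ is. A sharp cutoff leaks too much, so the labels must fade gradually.

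To hide a deletion up to Hellinger distance $1/h$, any $h$ consecutive labels must look nearly exchangeable. Their density can then move by only about $h^{-1/2}$ across those $h$ positions. Falling from one to zero takes $h^{3/2}$ positions. Composition over $K$ arms requires $h\approx\sqrt K/\varepsilon$.

## C PROOFS

### C.1 PRELIMINARY LEMMAS

**Lemma C.1** ([Kaufmann et al., 2016, Lemma 1]). *Let $\mathbb P'$ be obtained from $\mathbb P$ by raising $\mu(k)$ by $g$. Let $\sigma$ be a bounded stopping time, and let $E$ be an event determined by time $\sigma$. Then*

$$\mathrm{kl}(\mathbb P(E),\mathbb P'(E))\le\frac{g^2}{2}\,\mathbb E\sum_iN^{(i)}_\sigma(k).$$

Here kl is the binary relative entropy. It satisfies $\mathrm{kl}(p,q)\ge2(p-q)^2$ and $\mathrm{kl}(p,q)\ge p\ln(1/q)-\ln2$.

For discrete laws, let $H^2(P,Q)=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$. We apply $H$ to random variables through their laws. The following facts are standard.

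**Lemma C.2.** *$H$ is a metric, and it does not increase when the same randomized map is applied to both arguments. $H^2$ is convex and at most the KL divergence. For every event $E$, $|\sqrt{P(E)}-\sqrt{Q(E)}|\le H(P,Q)$, and hence $P(E)\le2Q(E)+2H^2(P,Q)$.*

**Lemma C.3.** *Let $A$ be uniform on a set of size $S$. If the laws of a discrete $Z$ given $A=a$ are pairwise $(\varepsilon,\delta)$-close, then $I(A;Z)\le3\varepsilon^2+\delta(1+\ln S)$.*

*Proof of Lemma C.3.* The joint law $P$ and the product of marginals $Q$ are $(\varepsilon,\delta)$-close, and $R=dP/dQ\le S$. We have $I(A;Z)=\mathbb E_Q\varphi(R)$, where $\varphi(t)=t\ln t-t+1\le(t-1)^2$. Since $\varphi$ is convex, $\varphi(0)=1$ and $\varphi'(t)=\ln t$,

$$\varphi(R)\le(e^\varepsilon-1)^2+(1-e^\varepsilon R)_++(R-e^\varepsilon)_+\ln S.$$

Each positive part has $Q$-mean at most $\delta$, and $(e^\varepsilon-1)^2\le3\varepsilon^2$. □

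### C.2 PROOF OF THEOREM 4.1 (QUORUM LOWER BOUND)

Put $n=2m$. A *ranking* is a bijection $[n]\to[n]$. Lemma C.4 extracts a rule on rankings from the algorithm, and Lemma C.5 limits how well such a rule can hide a deletion. Both are proved after the main argument.

**Lemma C.4.** *There is a randomized map from tuples of rankings $\pi=(\pi_1,\dots,\pi_{K-1})$ to matrices $b\in\{0,1\}^{n\times(K-1)}$ with two properties.*

*(i) Almost surely, $b(i,k)=1$ if $\pi_k(i)=1$, and $b(i,k)=0$ if $\pi_k(i)>m$.*

*(ii) If $\pi$ and $\pi'$ order the agents other than $i$ identically on every arm, then the two laws of $b$ with row $i$ removed are $(\varepsilon,\delta)$-close.*

**Lemma C.5.** *Let $x$ be a random binary sequence with $x_1=1$ and $x_r=0$ for all $r>m$. For every $\gamma>0$ there is $c_\gamma>0$, depending only on $\gamma$, such that*

$$\mathcal E(x):=\sum_{a=1}^mH^2(d_ax,x)\ge c_\gamma\,m^{-1/3-\gamma}.$$

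Draw the rankings independently and uniformly, and draw $b$ as in Lemma C.4. Let $x^k$ list column $k$ of $b$ in rank order, followed by zeros. By (i), $x^k$ satisfies the hypothesis of Lemma C.5.

Next draw an independent uniform agent $i^*$. Let $A_k=\pi_k(i^*)$ and $Z_k=d_{A_k}x^k$. Let $O$ consist of $i^*$ and the relative orders of the other agents on all arms. We use three facts.

- The $A_k$ are independent, uniform on $[n]$, and jointly independent of $O$.
- $A_k$ is independent of $x^k$, because it is uniform given $(\pi,b)$. So $Z_k$ given $A_k=a$ has the law of $d_ax^k$.
- $Z=(Z_k)_k$ is a function of $O$ and the rows of $b$ other than $i^*$. By (ii), given $O$, its laws under different values of $A=(A_k)_k$ are $(\varepsilon,\delta)$-close.

**Proving part (a).** Averaging over $O$ and the other ranks shows that $d_1x^1$ and $d_nx^1=x^1$ are $(\varepsilon,\delta)$-close. Hence $\mathbb P(x^1_{r+1}=0)\le e^\varepsilon\mathbb P(x^1_r=0)+\delta$. Iterating from $r=1$ to $r=m$ gives $1\le\delta(e^{\varepsilon m}-1)/(e^\varepsilon-1)$, which implies (a).

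**Proving part (b).** By independence of the $A_k$, Lemma C.3 and $\delta\le\varepsilon^2/K$,

$$\sum_{k<K}I(A_k;Z_k)\le I(A;Z,O)=I(A;Z\mid O)\le\varepsilon^2(4+\ln n).$$

Fix an arm with $I(A_k;Z_k)\le\varepsilon^2(4+\ln n)/(K-1)$. For $a\le m$ we have $d_{a+m}x^k=x^k$. Lemma C.2 therefore gives

$$\mathcal E(x^k)\le2\sum_{a=1}^nH^2(d_ax^k,Z_k)\le2n\,I(A_k;Z_k)\le\frac{8m\,\varepsilon^2(4+\ln2m)}{K}.$$

With Lemma C.5, this yields $m^{4/3+\gamma}(4+\ln2m)\ge c_\gamma K/(8\varepsilon^2)$. Since $\gamma$ is arbitrary, (b) follows. □

We now prove the two lemmas.

*Proof of Lemma C.4.* **Scales.** Set $\rho_0=T_0=1$. For $s=1,2,\dots$, choose $\rho_s>0$ so that

$$\rho_s\le\rho_{s-1}/4,\qquad M\rho_s^2T_{s-1}\le s^{-2},\qquad M\rho_s^2F(\rho_{s-1})\le s^{-1}.$$

Put $U_s=sF(\rho_s/2)$. Then choose an integer $T_s$ that is large in terms of the quantities fixed so far, as required below.

A *level matrix* $(s(i,k))_{i\le n,\,k<K}$ has distinct positive integer entries. It defines an instance with $\mu=0$ and $\nu^{(i)}(K)=1$ for all agents. For $k<K$, we set $\nu^{(i)}(k)=1-\rho_{s(i,k)}$ if $i\le n$, and $\nu^{(i)}(k)=0$ otherwise. Run the algorithm on this instance and let

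$$b(i,k)=\mathbb 1\{N^{(i)}_{T_s}(k)>U_s\},\qquad s=s(i,k).$$

Privacy implies that changing row $i$ of the level matrix leaves the law of the other rows of $b$ $(\varepsilon,\delta)$-close.

**An agent far from the top stops exploring.** Suppose at least $m$ entries of column $k$ exceed $s=s(i,k)$. Raise $\mu(k)$ by $2\rho_{s+1}$. Those $m$ agents become fans, while agent $i$'s gap remains at least $\rho_s/2$. By (1) and Markov's inequality, $\mathbb P'(b(i,k)=1)\le1/s$. In Lemma C.1 with $\sigma=T_s$, the right side is at most $2\rho_{s+1}^2MT_s\le2/s^2$. Thus $\mathbb P(b(i,k)=1)\le2/s$.

**The top agent continues.** Suppose $s=s(i,k)$ is the largest entry of column $k$. Write $T=T_s$ and $E=\{b(i,k)=0\}$. Raise $\mu(k)$ by $2\rho_s$, so that all of agent $i$'s other arms have gap at least $\rho_s$. For large $T$, (1) gives

$$\mathbb P'(E)\le\frac{KF(\rho_s)(1+\ln T)}{T-U_s}\le T^{-1/2}.$$

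Let $\sigma$ be the first round in which agent $i$'s pulls of $k$ exceed $U_s$, capped at $T$. In the original instance, every other agent has gap at least $\rho_{s-1}$ on arm $k$. Lemma C.1 gives

$$\tfrac12\mathbb P(E)\ln T-\ln2\le2\rho_s^2\big(U_s+1+MF(\rho_{s-1})(1+\ln T)\big)\le2\rho_s^2(U_s+1)+\tfrac2s(1+\ln T).$$

Hence $\mathbb P(E)\le5/s$ once $T_s$ is large enough.

**Passing to rankings.** Let $S$ be a set of $n(K-1)$ levels, split into $K-1$ consecutive groups of size $n$. Given $\pi$, let $s(i,k)$ be the $\pi_k(i)$-th largest element of group $k$. Associate with $S$ the finite array of probabilities $\mathbb P(b=\beta)$, indexed by $(\pi,\beta)$.

For an integer $j\ge1$, color $S$ by this array rounded down to multiples of $1/j$. By Ramsey's theorem, there is an infinite set of levels, all at least $j$, whose subsets $S$ have a single color. Let $Q_j$ be the array of one such subset, and let $Q$ be a limit point of $(Q_j)$. The bounds $2/s$ and $5/s$ show that $Q$ satisfies (i).

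For (ii), take $K-1$ consecutive groups of $2n-1$ levels from the $j$-th infinite set. In group $k$, put the agents other than $i$ on the even positions, in their common order. Put $i$ on the odd position that realizes $\pi_k$, or respectively $\pi'_k$. The two level matrices differ only in row $i$. Their output probabilities are within $1/j$ of the entries of $Q_j$ for $\pi$ and $\pi'$. Letting $j\to\infty$ along the subsequence proves (ii). □

The proof of Lemma C.5 applies the next lemma at several scales. For $f\in\mathbb R^{2\lambda}$, let $D(f)$ be the mean of the first $\lambda$ entries minus the mean of the last $\lambda$.

**Lemma C.6.** *Let $f\in[0,1]^{2\lambda}$ be a discrete random vector with $H(d_jf,d_{2\lambda}f)\le\alpha_j$ for all $j$, and let $\alpha=\sum_j\alpha_j$. For every $\tau>0$,*

$$\mathbb P(|D(f)|>\tau)\le6e^{-\lambda\tau^2/32}+288\lambda^2\alpha^2.$$

*Proof of Lemma C.6.* Given $f$, draw independent bits $g_j$ with means $1/4+f_j/2$. Let $P$ be the law of $g$. Flipping one bit of a string changes its probability by a factor of at most 3. Also, $H(d_jg,d_{j+1}g)\le\alpha_j+\alpha_{j+1}$.

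Fix a prefix $u$ of length $j-1$ and a suffix $v$. Put $p=P(u10v)$, $q=P(u01v)$ and $c=P(u11v)$, so that $c\le3\min(p,q)$. The string $u1v$ has probability $p+c$ under $d_{j+1}g$ and $q+c$ under $d_jg$. Moreover,

$$|\sqrt{p+c}-\sqrt{q+c}|=\frac{|p-q|}{\sqrt{p+c}+\sqrt{q+c}}\ge\tfrac12|\sqrt p-\sqrt q|.$$

Square this and sum over $u,v$. It follows that swapping bits $j$ and $j+1$ moves the law of $g$ by at most $\sqrt8(\alpha_j+\alpha_{j+1})$ in $H$.

By bubble sort, every permutation is a product of adjacent swaps in which each swap occurs at most $2\lambda$ times. So every permutation moves the law by at most $12\lambda\alpha$. By convexity, the uniformly shuffled vector $g^*$ satisfies $H(g,g^*)\le12\lambda\alpha$.

Hoeffding's inequality for sampling without replacement gives $\mathbb P(|D(g^*)|>\tau/4)\le2e^{-\lambda\tau^2/32}$. By Lemma C.2,

$$\mathbb P(|D(g)|>\tau/4)\le4e^{-\lambda\tau^2/32}+288\lambda^2\alpha^2.$$

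Hoeffding's inequality given $f$ also gives $\mathbb P(|D(g)-D(f)/2|>\tau/4)\le2e^{-\lambda\tau^2/16}$. If $|D(f)|>\tau$, one of these two events occurs. □

*Proof of Lemma C.5.* Write $\mathcal E=\mathcal E(x)$ and $\kappa_a=H(d_ax,x)$, which is zero for $a>m$. Let $d_Sx$ be $x$ with a finite set $S$ of entries deleted. Deleting the largest index first, Lemma C.2 and induction give

$$H(d_Sx,x)\le\sum_{a\in S}\kappa_a.\tag{4}$$

Taking $S=[r-1]$ and using $x_1=1$, we obtain

$$\mathbb P(x_r=0)\le(r-1)\mathcal E.\tag{5}$$

In particular $\mathcal E\ge1/m$, so it suffices to treat large $m$.

Fix an integer $Q\ge4$ and set

$$\lambda=\lceil m^{2/(3Q-1)}\rceil,\qquad\tau=\sqrt{96\ln m/\lambda},\qquad\Gamma=8\sqrt{96\ln m},\qquad t_q=(8\tau)^q=\Gamma^q\lambda^{-q/2}.$$

For $0\le q\le Q$, cut $x$ into blocks of length $\lambda^q$. Let $y^q_j$ be the mean of block $j$, and let $D^q_j=y^q_j-y^q_{j+1}$. Call $D^q_j$ *large* if $|D^q_j|>t_q$. Let $W_q$ be the expected number of large increments at level $q$. Note that $W_0=0$.

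**Large increments are rare.** The increment $D^{q+1}_J$ is the statistic $D$ of the $2\lambda$ level-$q$ means starting at index $j_0=(J-1)\lambda+1$. Let $\alpha_{(J)}$ be the sum of $\kappa_a$ over the $2\lambda^{q+1}$ positions that these blocks cover. Each position lies in at most two such windows, so Cauchy–Schwarz gives $\sum_J\alpha_{(J)}^2\le4\lambda^{q+1}\mathcal E$.

Take $j>j_0$ in the window and delete the blocks strictly between $j_0$ and $j$. By (4) and Lemma C.2,

$$\mathbb P(|y^q_j-y^q_{j_0}|>t_q)\le2\,\mathbb P(D^q_{j_0}\text{ is large})+2\alpha_{(J)}^2.$$

Suppose none of these events occurs. Then the numbers $y^q_j/(8t_q)$ in the window lie in an interval of length $1/4$. For at least one $\theta\in\{0,1/2\}$, this interval shifted by $\theta$ contains no integer. For that $\theta$, the vector of fractional parts

$$f^\theta_j=\operatorname{frac}\big(y^q_j/(8t_q)+\theta\big)$$

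satisfies $D(f^\theta)=D^{q+1}_J/(8t_q)$. If $D_J^{q+1}$ is large, this forces $|D(f^\theta)|>\tau$.

For each fixed $\theta$, deleting an entry of $f^\theta$ corresponds to deleting a block of $x$. By (4), Lemma C.6 applies with $\alpha=\alpha_{(J)}$. A union bound gives

$$\mathbb P(D^{q+1}_J\text{ is large})\le4\lambda\,\mathbb P(D^q_{j_0}\text{ is large})+580\lambda^2\alpha_{(J)}^2+12m^{-3}.$$

Only indices $J\le m$ can give a nonzero increment. Summing over them and using $\mathcal E\ge1/m$, we get $W_{q+1}\le4\lambda W_q+C\lambda^{q+3}\mathcal E$. Therefore

$$W_q\le C4^q\lambda^{q+2}\mathcal E.\tag{6}$$

**Large increments carry little of the descent.** Let $X_q=\sum_j(|D^q_j|-t_q)_+$, so that $X_0=0$. We have

$$D^{q+1}_J=\frac1\lambda\sum_{j=j_0}^{j_0+\lambda-1}\ \sum_{l=j}^{j+\lambda-1}D^q_l.$$

For fixed $J$, the coefficients sum to $\lambda$. For fixed $l$, their sum over all $J$ is at most one. Hence $X_{q+1}$ is at most $X_q$ plus $\lambda t_q$ times the number of large increments at level $q+1$. By (6), for all $q\le Q$,

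$$\mathbb EX_q\le\sum_{p<q}\lambda t_pW_{p+1}\le C_Q\Gamma^Q\lambda^{Q/2+4}\mathcal E.\tag{7}$$

**Small increments cannot complete the descent.** Telescoping gives

$$y^q_1-y^{q+1}_1\le\lambda t_q+X_q,\qquad y^Q_1\le\lceil m/\lambda^Q\rceil t_Q+X_Q.$$

Add the first inequality for $3\le q<Q$ to the second. By the choice of $\lambda$, each of the terms $\lambda t_q$, $t_Q$ and $m\lambda^{-Q}t_Q$ that appears is at most $\Gamma^Q\lambda^{-1/2}$. Using (5) and (7),

$$1-\lambda^3\mathcal E\le\mathbb E\,y^3_1\le Q\Gamma^Q\lambda^{-1/2}+C_Q\Gamma^Q\lambda^{Q/2+4}\mathcal E.$$

For fixed $Q$, the first term on the right tends to zero as $m\to\infty$. So for large $m$,

$$\mathcal E\ge c_Q(\ln m)^{-Q/2}\,m^{-(Q+8)/(3Q-1)}.$$

Choosing $Q$ with $(Q+8)/(3Q-1)<1/3+\gamma$ completes the proof. □

### C.3 PROOF OF THEOREM 4.2 (QUORUM AND REGRET UPPER BOUND)

Draw the noise of a run in advance. Each agent–arm pair has one table for its test pulls and another for its other pulls. Let $\mathcal G_\ell$ be the event that, for all pairs and all $s\le\ell$, the first $n_{s,\ell}$ test noises have mean at most $2^{-s}$ in absolute value. The Gaussian tail bound gives

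$$\mathbb P(\mathcal G_\ell^c)\le\frac\delta8\,\ell e^{-3\ell}.\tag{8}$$

On $\bigcap_\ell\mathcal G_\ell$, every interval reported for arm $k$ contains $\mu(k)$. So a run ends in a restart with probability at most $\delta/8$.

Call a phase $\ell$ that the run reaches *sound* if $\ell=1$ or $\mathcal G_{\ell-1}$ holds. We use two lemmas, which are proved after the main argument.

**Lemma C.7.** *Let $K\ge1$, and let $x^1,\dots,x^K$ be independent label sequences. For any positive integers $(a_k)$ and $(a'_k)$, the laws of $(d_{a_k}x^k)_k$ and $(d_{a'_k}x^k)_k$ are $(\varepsilon,\delta/2)$-close.*

**Lemma C.8.** *At the start of a sound phase $\ell$, no agent has dropped an optimal arm. If an arm with gap $\Delta>0$ for an agent is active for that agent in a phase $s\le\ell$, then $2^s\le24/\Delta$.*

**Proving privacy.** Consider a run with the audit omitted, and fix all noise tables. The phases in which an agent drops its arms depend only on its own means and tables. For each arm $k$, rank the agents in decreasing lexicographic order of (drop phase, index), giving phase $\infty$ to those that never drop $k$. An agent of rank $r$ that drops $k$ receives the label $x^k_r$.

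Changing $\nu^{(i)}$ changes agent $i$'s ranks from some $(a_k)$ to some $(a'_k)$. The drop phases and the relative order of the other agents do not change. Their joint view is therefore the same function of $(d_{a_k}x^k)_k$ in one instance and of $(d_{a'_k}x^k)_k$ in the other. By Lemma C.7 the two views are $(\varepsilon,\delta/2)$-close, and this persists after averaging over the tables.

In each instance, Keepers differs from the unaudited run with probability at most $\delta/8$. Since $\delta/2+(1+e^\varepsilon)\delta/8\le\delta$, Keepers is $(\varepsilon,\delta)$-private.

**Bounding the pulls.** Fix an agent and an arm $k$ with gap $\Delta>0$. We divide its pulls in the first $T$ rounds of one run into three kinds.

1. *Pulls in unsound phases.* By (8), their expected number is at most
$$\sum_{\ell\ge2}Kn_{\ell,\ell}\,\mathbb P(\mathcal G^c_{\ell-1})\le CK\ln(16MK/\delta).$$
2. *Pulls in sound phases while $k$ is active.* By Lemma C.8, they number at most
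$$\sum_{\ell:\,2^\ell\le24/\Delta}Kn_{\ell,\ell}\le\frac{CK}{\Delta^2}\ln\frac{4MK}{\delta\Delta}.$$
3. *Pulls in sound phases while $k$ is kept.* If $k$ was dropped in phase $s$, each such phase has $n_{s,\ell}-n_{s,\ell-1}=6\cdot4^s\le C/\Delta^2$ of them, by Lemma C.8. Phase $\ell$ has at least $4^\ell$ rounds, so at most $\ln T$ phases after the first begin by round $T$.

At the start of a sound phase, all $m(k)$ fans still have $k$ active. The keepers of $k$ are therefore non-fans with distinct ranks $r$ satisfying $m(k)<r\le\min(B,M)$. Their joint regret on $k$ in that phase is at most

$$C\sum_{m(k)<r\le\min(B,M)}\frac1{\Delta_{(r)}(k)}.$$

If $m(k)\ge B$, there are no pulls of the third kind.

Each run uses fresh randomness, and the expected number of runs is at most $8/7$. Multiplying the single-run bounds by $8/7$ proves (3). It also proves (1) with $m=B$ and $F(\Delta)=CK\Delta^{-2}\ln(4MK/(\delta\Delta))$. □

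It remains to prove the two lemmas.

*Proof of Lemma C.7.* **A deletion is a rank-one perturbation.** Let $Y=(Y_1,\dots,Y_B)$. For $a\le B$, let $Y^{[a]}$ be $(Y_1,\dots,Y_{B+1})$ with entry $a$ deleted. For $a>B$, let $Y^{[a]}=Y$. Relabeling the Gaussians in (2) shows that $Y^{[a]}$ has the law of

$$Y+(h^{-3/2}+\zeta/h)\,v,\qquad v_r=\mathbb 1\{r\ge a\},$$

where $\zeta$ is an independent standard Gaussian.

Write $Y=\mathbb EY+\Phi g$, where $g=(\zeta_1,\dots,\zeta_B,\xi_1,\dots,\xi_B)$ and $\Phi$ is linear. Define $w\in\mathbb R^{2B}$ as follows. For $a\le r\le\min(a+h-1,B)$, its $\zeta_r$-coordinate is $1$ and its $\xi_r$-coordinate is $1-(r-a+1)/h$. Its other coordinates are zero. Then $\Phi w=v$ and $\|w\|^2\le2h$.

So $Y$ and $Y^{[a]}$ are distributed as the images of $g$ and $g+(h^{-3/2}+\zeta/h)w$ under the same map. These two Gaussian vectors differ only in their independent component along $w$. Standardize that component so that either one of them is $\mathcal N(0,1)$. The other is then $\mathcal N(u,1+\beta)$, with $u^2\le2/h^2$ and $|\beta|\le2/h$.

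**Composition.** Let $t=4L/\varepsilon$, so that $1\le t\le h/4$ and $|t\beta|\le1/2$. For $P=\mathcal N(u,1+\beta)$ and $Q=\mathcal N(0,1)$, direct integration gives

$$\ln\mathbb E_P\Big(\frac{dP}{dQ}\Big)^t=-\frac t2\ln(1+\beta)-\frac12\ln(1-t\beta)+\frac{t(t+1)u^2}{2(1-t\beta)}\le t^2\beta^2+2t^2u^2\le\frac{8t^2}{h^2}.$$

Here we used $-\ln(1+z)\le-z+z^2$ for $|z|\le1/2$. By Markov's inequality, the log-likelihood ratio over all $K$ arms exceeds $\varepsilon/2$ with probability at most

$$\exp(8Kt^2/h^2-t\varepsilon/2)\le e^{-L}.$$

This holds in both directions. Hence the $K$-tuples with and without deletions are $(\varepsilon/2,e^{-L})$-close.

**Returning to labels.** Let $\Psi$ be the map from $Y$ to $x$. We have $d_a\Psi(Y)=\Psi(Y^{[a]})$ whenever $Y_2\le3\sqrt L<Y_{B+1}$. The variable $Y_2$ has mean at most $\sqrt L$ and variance at most 2. The variable $Y_{B+1}$ has mean at least $6\sqrt L$ and variance at most 3. So the identity fails on some arm with probability at most $2Ke^{-L}$.

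Comparing $(a_k)$ with $(a'_k)$ through the undeleted tuple gives a factor $e^\varepsilon$ and an additive error of at most

$$\big(2K(1+e^\varepsilon)+1+e^{\varepsilon/2}\big)e^{-L}\le12Ke^{-L}=\delta/2.\qquad\square$$

*Proof of Lemma C.8.* Since $\Delta\le2$, the case $\ell=1$ and the case $s=1$ are immediate. Let $\ell\ge2$ and fix an arm $k$.

In phase $\ell-1$, somebody reports an interval for $k$ whose radius is the smallest reported for $k$ so far. This is clear if some agent has $k$ active in that phase. Otherwise, the last agent to drop $k$ received the label $x^k_1=1$. It keeps $k$, and its radius is the smallest.

On $\mathcal G_{\ell-1}$, this interval contains $\mu(k)$. Since the audit passed, it meets every interval reported for $k$ so far. So each such interval of radius $2^{-s}$ has its center within $3\cdot2^{-s}$ of $\mu(k)$.

Thus in each phase $s\le\ell-1$, the test means of all active arms were accurate to $3\cdot2^{-s}$. Step 4 of that phase retained every optimal arm and dropped every active arm with gap above $12\cdot2^{-s}$. An arm that is active in a phase $s$ with $2\le s\le\ell$ survived phase $s-1$, so its gap is at most $24\cdot2^{-s}$. □
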